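# Trees to Time-Invariant Flows and Back: A Sharp Correspondence via Universal Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramachandran and Sra proposed that the coarse-graining performed by a decision tree becomes, in a refinement limit, a flow with time-invariant coefficients. We remove their hypotheses and determine how far the correspondence extends. In dimension $d\ge2$, every tree is a weak limit of smooth autonomous flows that depend only on its partitions. In total variation, the least error of a time-homogeneous Markov process is, up to absolute constants, the largest ratio $t_k/t_{k+1}$ between the times assigned to consecutive levels. Langevin dynamics in one smooth potential attains this order, and the tree can be recovered exactly from that diffusion. The upper bound comes from a universality theorem: every strongly continuous Markov semigroup on $L^1(\mathbb R^d)$ is a strong limit of Langevin semigroups with fixed isotropic noise. We also characterize the finite sequences of densities that one diffusion, or one autonomous flow, can follow to arbitrary accuracy at equally spaced times.

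## 1 Introduction

A decision tree, read from its leaves to its root, forgets a density in finitely many steps, averaging it over larger and larger cells. A diffusion also forgets its initial density, but it does so continuously and by a fixed local rule. It is natural to ask whether one such rule can carry out all the steps of a given tree.

The main theorem of Ramachandran and Sra [17] (Theorem 2.5, formalized in their Appendix C) gives a conditional answer. They insert intermediate partitions indefinitely and assume that the resulting propagators converge and that the added geometric complexity decays. They conclude that, along a subsequence, coarse-graining obeys $dX=f(X)\,dt+g(X)\,dW$ with time-invariant coefficients, and they argue that $g=0$.

This leaves finite trees open, because only finitely many partitions fit strictly between two finite ones. In fact, we show that no time-homogeneous Markov process reproduces the averaging operators of a tree of depth at least two exactly. A time-invariant correspondence must therefore be an approximation theorem. We prove one for all trees, with the optimal error.

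### Summary of Contributions

- **An unconditional tree-to-flow theorem.** Every tree, with any continuous interpolation of its levels, is a weak limit of smooth autonomous flows, uniformly in time (Theorem 2.3).
- **The optimal error in total variation.** We prove matching upper and lower bounds whose constants do not depend on the dimension, the depth or the cells (Theorem 2.4). The diffusion determines the tree (Corollary 2.5).
- **Universality of Langevin dynamics.** Gradient drift and fixed noise approximate every strongly continuous Markov semigroup and every Markov operator (Theorem 3.1).
- **Exact criteria for a fixed data density.** We give necessary and sufficient conditions for diffusions and for flows (Theorem 4.1). Among binary trees, flows can follow only self-similar cascades (Corollary 4.2).

Section 2 develops the correspondence, Section 3 presents the principle behind it, and Section 4 treats a fixed density. Appendix A is a guide to the complete proofs in Appendices B–F.

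## 2 The Tree–Flow Correspondence for Arbitrary Trees

Throughout, $d\ge2$. A *density* is a probability density on $\mathbb R^d$, and $u_A$ is the uniform density on a set $A$. We write $\|\cdot\|$ for the total variation norm, which is the $L^1$ norm on densities, and $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|$. Weak convergence is metrized by
$$d_{\rm BL}(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu): |f|\le1,\ \mathrm{Lip}(f)\le1\Big\}\le\|\mu-\nu\|.$$
A *Markov operator* is a linear map of $L^1(\mathbb R^d)$ that sends densities to densities. Operators and kernels act on the right, and they contract $\|\cdot\|$.

**Trees and Their Clocks.** Levels are numbered from the leaves.

**Definition 2.1 (Decision Tree).** Let $\mathcal X\subset\mathbb R^d$ be a bounded Borel set. A tree of depth $D\ge2$ is a sequence $\Pi_0,\dots,\Pi_D=\{\mathcal X\}$ of finite partitions into Borel cells of positive volume, each strictly coarser than the previous one. The Markov operator $E_k$ averages over the cells of $\Pi_k$ and acts as the identity off $\mathcal X$. A *clock* is a sequence $0=t_0<t_1<\dots<t_D$.

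**Definition 2.2 (Time-Invariant Dynamics).** A *Markov semigroup* is a family of Markov kernels with $P_0=I$ and $P_{s+t}=P_sP_t$. It is an *autonomous flow* if it transports mass along $\dot x=v(x)$ for some $v\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. It is a *Langevin semigroup* if it is the transition semigroup of
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t,\qquad V-\tfrac12|x|^2\in C_c^\infty(\mathbb R^d).\tag{1}$$

**The Weak Limit.** In the weak topology, deterministic time-invariant dynamics always suffice.

**Theorem 2.3 (Every Tree Induces Autonomous Flows).** *Let $(M_t)_{0\le t\le T}$ be any family of Markov operators. There are autonomous flows $P^n$, depending only on this family, such that*
$$\sup_{0\le t\le T}d_{\rm BL}(pP^n_t,\,pM_t)\longrightarrow0$$
*for every density $p$ for which $pM_0=p$ and $t\mapsto pM_t$ is weakly continuous.*

*Proof sketch.* Weak convergence lets us represent different times by densities on disjoint sets. In suitable coordinates, a translation then carries each density to the next. The proof is in Appendix C.

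For a tree and any clock, take $M_{t_k}=E_k$ and interpolate linearly. The theorem then applies to every density that is constant on the leaves. It applies equally to the refined paths $\mathbb E[p\mid\mathcal F_t]$ of [17]. It fails for $d=1$: a flow on the line preserves order, so it cannot bring both halves of an interval close to the uniform law.

**The Error in Total Variation.** For a semigroup $P$, put
$$\mathrm{err}(P)=\max_{1\le k\le D}\ \max_{A\in\Pi_0}\ \mathrm{TV}(u_AP_{t_k},\,u_AE_k).$$
By convexity, this bounds the error for every density on $\mathcal X$ that is constant on the leaves. Let $e_{\rm Mar}$ and $e_{\rm Lan}$ be its infima over Markov semigroups and over Langevin semigroups. Flows keep distinct leaves mutually singular, so they have $\mathrm{err}\ge1/2$.

**Theorem 2.4 (Sharp Tree-to-Diffusion Correspondence).** *Fix any tree.*

1. *For every clock, with $\rho=\max_{1\le k<D}t_k/t_{k+1}$,*
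$$\rho/6\le e_{\rm Mar}\le e_{\rm Lan}\le2\rho .$$
2. *Let $t_k=R^{k-1}$ for $k\ge1$, where $R\ge2$ is an integer. Let $\gamma\in[\frac12,1)$ be the maximum of $1-|A|/|B|$ over cells $A\subset B$ with $A\in\Pi_k$, $B\in\Pi_{k+1}$ and $1\le k<D$. Then*
$$\frac{\gamma}{R+1}\le e_{\rm Mar}\le e_{\rm Lan}\le\frac{\gamma}{R-1}.$$
3. *If $t_k=k$, then $e_{\rm Mar}\ge1/6$.*

*Proof sketch.* A cell that is nearly stationary over time $t_k$ cannot dissolve within a few multiples of $t_k$. This gives the lower bounds. For the upper bounds, the position of a particle within its leaf encodes a counter, which triggers averaging at each level periodically. Section 3 turns this finite chain into a Langevin diffusion. The proof is in Appendix E.

Thus accuracy $\varepsilon$ requires consecutive times in ratio of order $1/\varepsilon$, and such ratios suffice. On geometric clocks, Langevin dynamics is asymptotically optimal among all Markov processes, including the constant $\gamma$.

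### 2.1 From Flows Back to Trees

The diffusion retains the whole hierarchy.

**Corollary 2.5 (Exact Round Trip).** *For every tree there is a Langevin semigroup $P$ such that, for $1\le k\le D$, two leaves $A,A'$ lie in the same cell of $\Pi_k$ if and only if*
$$\mathrm{TV}(u_AP_{6^{k-1}},\,u_{A'}P_{6^{k-1}})<\tfrac12 .$$

*Proof.* Theorem 2.4 with $R=6$ gives $P$ with $\mathrm{err}(P)<1/5$. The densities $u_AE_k$ and $u_{A'}E_k$ are equal if the leaves share a cell of $\Pi_k$, and mutually singular otherwise. The displayed distance is accordingly below $2/5$ or above $3/5$. ∎

## 3 Universality of Langevin Dynamics

A Langevin diffusion is reversible, has continuous paths and has a fixed noise level. None of these properties restricts its limits in $L^1$.

**Theorem 3.1 (Langevin Dynamics Is Universal).**

1. *For every strongly continuous semigroup $(M_t)$ of Markov operators there are Langevin semigroups $P^n$ with $\sup_{t\le T}\|pP^n_t-pM_t\|\to0$ for all densities $p$ and all $T<\infty$.*
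2. *For every Markov operator $K$ there are Langevin semigroups $P^n$ with $\|pP^n_1-pK\|\to0$ for all densities $p$.*

*Proof sketch.* We reduce to a finite chain and unfold it into a forest, in which each state has only one successor. A forest can be laid out even in the plane. Each state becomes a small flat room of the potential. A particle mixes in its room, leaks over a thin barrier at a prescribed rate, and slides quickly to the next room. The proof is in Appendix D.

## 4 Instantiations for a Fixed Data Density

Theorem 2.4 asks one process to serve all data densities. We now let the process depend on the data. Call densities $q_0,\dots,q_D$ *attainable* by a class of semigroups if $\max_k\|q_0P_k-q_k\|$ has infimum zero over that class. A function is *sublinear* if it is convex and positively homogeneous of degree one.

### 4.1 A Necessary and Sufficient Condition

**Theorem 4.1 (Attainable Sequences).** *Consider the inequalities*
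$$\int\phi(q_1,\dots,q_D)\,dx\le\int\phi(q_0,\dots,q_{D-1})\,dx\qquad\text{for all sublinear }\phi:\mathbb R^D\to\mathbb R.\tag{2}$$

1. *Attainability by Markov semigroups, attainability by Langevin semigroups, and (2) are equivalent.*
2. *The sequence is attainable by autonomous flows if and only if equality holds in (2) for all $\phi$.*

*Proof sketch.* Necessity is data processing. For diffusions, sufficiency follows from Blackwell's theorem and Theorem 3.1. Equality supplies a common Bayes inverse, which turns the dynamics into a shift. The proofs for this section are in Appendix F.

### 4.2 Which Trees Need No Noise

Let $p$ be a density on $\mathcal X$ and put $p_k=pE_k$.

**Corollary 4.2 (Only Cascades Are Flows).** *Suppose every cell has at most two children, and $p_0$ is positive and nonconstant on $\mathcal X$. Then $p_0,\dots,p_D$ is attainable by autonomous flows if and only if there are $\theta,\mu\in(0,1)$ such that every cell of $\Pi_1,\dots,\Pi_D$ has a child carrying the fraction $\theta$ of its volume and the fraction $\mu$ of its mass.*

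Changing the clock does not in general remove the need for noise.

**Proposition 4.3 (A Three-Leaf Obstruction).** *There are an axis-aligned tree of depth two with three leaves, a positive density $p$ on $(0,1)^d$, and $c>0$ such that $\max_k\|p_0P_{t_k}-p_k\|\ge c$ for every autonomous flow and every clock.*

## 5 Related Work

**Trees and Dynamics.** The question studied here, and the idea of reading a tree from mergers, come from [17]. Exact piecewise linear transport maps for tree densities appear in [2, 10]. When the velocity may depend on time, interpolation between smooth positive densities is classical [7]. Bendikov et al. [3] build jump semigroups from mixtures of nested averaging operators, and our counter produces mixtures of the same kind. Landim, Lee and Seo [12] extract a tree of time scales from a given potential at vanishing temperature. We solve an inverse problem at fixed temperature, with prescribed cells and times.

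**Time-Invariant Transport.** De Nitti and Fernández-Real [8] transport one density exactly to another by a possibly discontinuous autonomous field. Noble [16] constructs time-homogeneous diffusions with one prescribed marginal. Liu, Lü and Zuazua [14] interpolate finite point configurations exactly by autonomous flows for $d\ge2$. In the uniform topology on maps, however, such flows are nowhere dense [18]. Our results allow an arbitrarily small error but treat any number of marginals, whole curves and whole semigroups. Nguyen and Malysheva [15] observe that autonomy can be falsified from snapshots. Theorem 4.1 identifies all obstructions at equally spaced times that are stable in total variation.

**Closures of Diffusions.** The closest precedent for Theorem 3.1 that we know is due to Camar-Eddine and Seppecher [6]. They show that for $d\ge3$ the Mosco closure of the diffusion functionals is the set of Dirichlet forms. Their diffusivity varies and their limits are symmetric. Here the noise is fixed, the limits need not be symmetric, and $d=2$ is included. Part 2 of Theorem 3.1 contrasts with the embedding problem on a finite state space [11], whose obstructions survive approximation.

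**Borrowed Techniques.** Conjugating a simple flow goes back to Anosov and Katok [1], and moving small cubes by diffeomorphisms is standard [5]. Our potential is related to the rooms-and-passages domains of spectral theory [9]. The averaging over layers is modelled on Rokhlin towers, and the counters use Erlang's method of stages.

## 6 Limitations, Future Work and Conclusion

The fields and potentials constructed here have fine spatial structure, and we give no bounds on their derivatives. The optimal error under a Lipschitz constraint remains open, as does the theory for $d=1$. We do not claim that our diffusions have exactly monotone entropy, and we do not address the boosting results or experiments of [17].

Without regularity constraints, the time-invariant correspondence holds for every tree. It holds weakly with no noise and any clock. In total variation it requires noise and separated time scales, and Langevin dynamics achieves the optimal order of error.

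## Appendix A. Notation and Roadmap

A *box* is a product of nondegenerate compact intervals. A map is *diagonal* if it is affine and increasing in each coordinate separately.

Let $\Omega_i$ be the dyadic cubes of side $2^{-n}$ that tile $[-n,n)^d$. Put $\Omega_i^*=\Omega_i$, except that $\Omega_1^*$ also contains the complement of $[-n,n)^d$. Define
$$\mu\mathsf A_n=\sum_i\mu(\Omega_i^*)\,u_{\Omega_i}.$$
Then $\|p\mathsf A_n-p\|\to0$ for every density $p$.

Densities have no atoms. Hence, for any finite positive probability vector $(c_j)$, a density $u$ can be *split* as $u=\sum_jc_ju_j$ with mutually singular densities $u_j$.

| Appendix | Tool | Consequence |
|---|---|---|
| B | Rearranging boxes | Used in C and D |
| C | Flows realize shifts | Theorem 2.3 |
| D | Langevin dynamics realizes finite chains | Theorem 3.1 |
| E | Nested counters | Theorem 2.4 |
| F | Comparison of experiments | Section 4 |

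## Appendix B. Rearranging Densities

**Lemma B.1 (Moving Boxes).** *Let $(Q_i)$ and $(Q_i')$ be two equally large finite families of pairwise disjoint boxes. Some smooth diffeomorphism of $\mathbb R^d$ is diagonal near each $Q_i$ and maps $Q_i$ onto $Q'_i$.*

*Proof.* Dilate all boxes about their centres by the same factor slightly above one, keeping each family disjoint. It suffices to match the dilated boxes by diagonal maps.

Since $d\ge2$, we can move the centres of the $Q_i$ one at a time along smooth paths that avoid the other centres, first to distinct auxiliary points and then to their targets. If $r$ is small, cubes of side $r$ can follow these paths without meeting. Each move is induced by a time-dependent field that equals the path's velocity near the moving cube and vanishes near the other cubes.

A diagonal linear contracting field, cut off outside a small neighbourhood of $Q_i$, shrinks $Q_i$ to such a cube. Compose these shrinkings, the moves, and the inverses of the corresponding shrinkings of the $Q_i'$. ∎

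**Lemma B.2 (Boxes of Equal Mass).** *Let $(u_i)$ be finitely many mutually singular densities, and let $\varepsilon,\ell>0$. For all large $M$ there are pairwise disjoint boxes $Q_{i,j}$, $1\le j\le M$, of diameter at most $\ell$, with*
$$\Big\|u_i-\frac1M\sum_ju_{Q_{i,j}}\Big\|\le\varepsilon\quad\text{for all }i.$$

*Proof.* For $i\ne i'$ we have $\int\min(u_i\mathsf A_n,u_{i'}\mathsf A_n)\to0$. Assign each dyadic cube to an index $i$ that maximizes $u_i\mathsf A_n$ there. Restrict $u_i\mathsf A_n$ to its own cubes and normalize. For large $n$, this gives densities within $\varepsilon/2$ of the $u_i$, on disjoint families of cubes of diameter at most $\ell$.

Cut a cube of mass $m$ into $\lfloor Mm\rfloor$ or $\lceil Mm\rceil$ equal slabs, rounding so that each index receives $M$ slabs. Giving each slab mass $1/M$ causes an error that vanishes as $M\to\infty$. Finally, shrink the slabs slightly to make them disjoint. ∎

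## Appendix C. Detailed Derivation of the Autonomous Flows

**Proposition C.1 (Flows Realize Shifts).** *Let $u_{i,m}$, for $1\le i\le I$ and $0\le m\le N$, be mutually singular densities, and let $h,\varepsilon>0$. There is an autonomous flow $P$ such that, for every convex combination $f=\sum_{i,\,m<N}c_{i,m}u_{i,m}$ and its shift $f^+=\sum_{i,\,m<N} c_{i,m}u_{i,m+1}$,*
$$\|fP_h-f^+\|\le\varepsilon,\qquad\sup_{0\le t\le h}\|fP_t-f\|\le\|f^+-f\|+\varepsilon .$$

*Proof.* First replace $u_{i,m}$ by the indicator $w_{i,m}$ of $(m,m+1)\times(i,i+1)\times(0,1)^{d-2}$. Take a compactly supported field equal to $e_1/h$ near these cubes. For $0\le t\le h$, the density $fP_t$ equals $f^+$ where the fractional part of $x_1$ is below $t/h$, and equals $f$ elsewhere. Both claims hold with $\varepsilon=0$.

Apply Lemma B.2 to both families with the same $M$, and then apply Lemma B.1. This gives a diffeomorphism $\Psi$ with $\|\Psi_\#w_{i,m}-u_{i,m}\|\le\varepsilon/4$ for all $i,m$. Since $\Psi_\#$ is an isometry of $L^1$, the flow conjugated by $\Psi$ has the required properties. ∎

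**Proof of Theorem 2.3.** Fix $n\ge2$, and put $h=T/n^2$ and $N=n^2+n$. For each cube $\Omega_i$ and each $n\le m\le N$, choose a density $u_{i,m}$ with
$$d_{\rm BL}(u_{i,m},\,u_{\Omega_i}M_{(m-n)h})\le1/n.$$
To do so, approximate by a finitely supported measure and spread its atoms over tiny balls. We may take all the balls disjoint, with union $O$ of volume at most $2^{-nd}/n$. For $0\le m<n$, let the $u_{i,m}$ be uniform on $n$ disjoint pieces of $\Omega_i\setminus O$ of equal volume that cover it. Let $P^n$ be given by Proposition C.1 with $\varepsilon=n^{-3}$. It does not depend on $p$.

Given $p$, put
$$g_m=\sum_ip(\Omega_i^*)u_{i,m},\qquad f_j=\frac1n\sum_{m=j}^{j+n-1}g_m\quad(0\le j\le n^2).$$
Then $\|f_0-p\mathsf A_n\|\le2/n$. For $j<n^2$ we also have $f_j^+=f_{j+1}$ and $\|f_{j+1}-f_j\|\le2/n$. Telescoping gives, for $t\in[jh,(j+1)h]$,
$$\|pP^n_t-f_j\|\le\|p-p\mathsf A_n\|+5/n .$$
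By construction, and because $pM_0=p$,
$$d_{\rm BL}(g_m,\,pM_{(m-n)_+h})\le\|p-p\mathsf A_n\|+1/n+\sqrt d\,2^{-n}.$$
Every index $m$ occurring in $f_j$ satisfies $|(m-n)_+h-t|\le(n+1)h$, which tends to zero. Uniform continuity of $t\mapsto pM_t$ completes the proof. ∎

## Appendix D. Detailed Derivation of Langevin Universality

A *layered forest* is a finite set $S=S_0\sqcup\dots\sqcup S_N$ with a map $F$ that sends $S_m$ into $S_{m+1}$ for each $m<N$. The elements of $S_N$ are the *roots*. Until the final smoothing step, we allow potentials that equal $|x|^2/2$ outside a compact set and have a Lipschitz gradient.

### D.1 From Occupation Measures to a Markov Chain

Let $X$ solve (1) with such a potential. For each $a\in S$, let $u_a$ be a density carried by a compact set $L_a$. Let $\zeta$ be the first entrance time of $X$ into $Z=\bigcup_{a\in S_N}L_a$, and let $\tilde P_t$ be the semigroup killed at $\zeta$. For $a\in S_m$ and $\lambda>0$, put
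$$g_a(t)=\sum_{0\le j<N-m}e^{-\lambda t}\frac{(\lambda t)^j}{j!}\,u_{F^ja}.\tag{3}$$

**Lemma D.1 (Occupation Criterion).** *Suppose that every non-root $a$ has a stopping time $\sigma_a\le\zeta$ such that, for all $x\in L_a$,*
$$\Big\|\lambda\,\mathbb E_x\!\int_0^{\sigma_a}\delta_{X_r}\,dr-u_a\Big\|\le\eta,\qquad\mathbb P_x(X_{\sigma_a}\notin L_{Fa})\le\eta.\tag{4}$$
*Then $\|u_a\tilde P_t-g_a(t)\|\le4N(1+\lambda T)e^{2\lambda T}\eta$ for all $a\in S$ and $t\le T$.*

*Proof.* Put $H_t=\int_0^t\tilde P_r\,dr$. Start $X$ from a probability measure $\mu$ on $L_a$, with $a$ not a root. Let $w=\lambda\mathbb E_\mu\int_0^{\sigma_a}\delta_{X_r}dr$, and let $\mu'$ be the law of $X_{\sigma_a}$.

For bounded measurable $f$, the process $z_r=f(X_r)1_{r<\zeta}$ satisfies
$$\int_0^{\sigma_a}(z_{r+t}-z_r)\,dr=\int_0^t(z_{\sigma_a+r}-z_r)\,dr .$$
Taking expectations and using the strong Markov property gives $w\tilde P_t-w=\lambda(\mu'-\mu)H_t$. By (4), $\mu'$ is within $2\eta$ of a probability measure $\mu''$ on $L_{Fa}$. Hence, with $\eta'=2\eta(1+\lambda T)$,
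$$\|u_a\tilde P_t-u_a-\lambda(\mu''-\mu)H_t\|\le\eta'\qquad(t\le T).\tag{5}$$

Let $\Delta_a$ be the supremum of $\lambda\|(\mu-\nu)H_t\|$ over $t\le T$ and probability measures $\mu,\nu$ on $L_a$. It vanishes for roots. Subtracting two instances of (5) gives $\Delta_a\le\Delta_{Fa}+2\eta'$, so $\Delta_{Fa}\le2(N-1)\eta'$. Taking $\mu=u_a$ in (5) now yields
$$\Big\|u_a\tilde P_t-u_a-\lambda\int_0^t(u_{Fa}\tilde P_r-u_a\tilde P_r)\,dr\Big\|\le2N\eta'.$$
The functions $g_a$ solve this system exactly, and both $g_a$ and $u_a\tilde P_t$ vanish for roots. Apply Grönwall's inequality to $\max_a\|u_a\tilde P_t-g_a(t)\|$. ∎

### D.2 Constructing the Potential

**Proposition D.2 (Rooms and Slides).** *Let $\lambda>0$ and $0<\eta<1$, and let $\ell>0$ satisfy*
$$\lambda\ell^2+2\lambda\ell+4\sqrt\ell\le\eta/2.$$
*For every layered forest and all pairwise disjoint boxes $(Q_a)_{a\in S}$ of diameter at most $\ell$, there are a potential, compact sets $L_a\supset Q_a$ and stopping times that satisfy the hypotheses of Lemma D.1 with $u_a=u_{Q_a}$.*

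It matters below that $\ell$ does not depend on the forest.

*Proof.* **Step 1: A model landscape.** Write points as $(s,y)\in\mathbb R\times\mathbb R^{d-1}$. Starting from the roots, choose boxes $C_a\subset\mathbb R^{d-1}$ that are disjoint within each layer and satisfy $C_a\subset C_{Fa}$. For $a\in S_m$, let $\hat Q_a=[3m,3m+1]\times C_a$. Lemma B.1 gives a diffeomorphism $\Psi$ that is diagonal near each $\hat Q_a$ and maps it onto $Q_a$.

Write $C^r$ for the closed $r$-neighbourhood of $C$. Fix $\delta\in(0,1/4)$ so small that:

- the sets $C_a^{2\delta}$ are disjoint within each layer;
- $\Psi$ is diagonal near $\hat Q_a^+=[3m-2\delta,3m+1+\delta]\times C_a^\delta$;
- the sets $Q_a^+=\Psi(\hat Q_a^+)$ have diameter at most $2\ell$.

The $Q_a^+$ are pairwise disjoint. Put $\omega=\min(\delta/2,\eta/4)$, $c=\delta^2/(N+2)$ and $c_m=(m+1)c$. Define
$$L_a=\Psi\big([3m-\delta,3m+1]\times\{y:\operatorname{dist}^2(y,C_a)\le c_m\}\big),$$
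so that $Q_a\subset L_a\subset Q_a^+$.

Choose three smooth nondecreasing functions:

- $\chi$, with $\chi(r)=r$ for $r\le2\delta^2$ and $\chi$ constant for $r\ge3\delta^2$;
- $\kappa$, equal to $0$ on $(-\infty,3/2]$ and to $1$ on $[5/2,\infty)$;
- $\theta$, with total oscillation at most $c/4$ and with $\theta'=0$ exactly on $\bigcup_{m=0}^N[3m,3m+1+\omega]$.

Set
$$\psi_m(y)=\chi\Big(\operatorname{dist}^2\big(y,\textstyle\bigcup_{a\in S_m}C_a\big)\Big),$$
$$\psi(s,y)=\psi_0(y)+\sum_{m<N}\kappa(s-3m)\big(\psi_{m+1}(y)-\psi_m(y)\big).$$
These functions have Lipschitz gradients, and $\psi_{m+1}\le\psi_m$. Therefore $\hat U(s,y)=\psi(s,y)-\theta(s)$ satisfies
$$\partial_s\hat U\le-\theta'(s).\tag{6}$$
Let $U=\hat U\circ\Psi^{-1}$.

**Step 2: Barriers.** For a given $a$, translate the physical coordinates so that $Q_a=[0,l]\times C$, where $l\le\ell$ and $C=\prod_iJ_i$. On $Q_a^+$ the first coordinate ranges over $[\alpha,\alpha']=[-2\delta l,(1+\delta)l]$, and
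$$U(s,y)=\text{const}-\vartheta(s)+g(y),\qquad g(y)=\sum_ik_i\operatorname{dist}^2(y_i,J_i),\quad k_i>0 .$$
Here $\vartheta$ vanishes on $[0,(1+\omega)l]$ and is strictly increasing on either side of that interval.

Since $\lambda\omega l^2<1$, there is a smooth $b_a\ge0$, supported in $(l,(1+\omega)l)$, with
$$\int_l^{(1+\omega)l}e^{b_a(s)}\,ds=\frac1{\lambda l}.$$
Let $b\in C_c^\infty(\mathbb R^d)$ equal $b_a(s)$ near each $Q_a^+$. Take $V=\beta U+b$ on a ball whose interior contains $\Psi([-1,3N+2]\times\bigcup_aC_a^{2\delta})$, and join it to $|x|^2/2$ by a cutoff.

Fix a non-root $a\in S_m$ and a starting point $(s_0,y_0)\in L_a$. Thus $-\delta l\le s_0\le l$ and $g(y_0)\le c_m$. Below, $o(1)$ refers to $\beta\to\infty$ and is uniform in the starting point.

While $X$ stays in $Q_a^+$, it coincides with a pair $(\xi,Y)$ of independent diffusions. The first has potential $\phi=b_a-\beta\vartheta$ and runs until its exit time $\tau$ from $(\alpha,\alpha')$. The second has the convex potential $\beta g$ on all of $\mathbb R^{d-1}$.

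**Step 3: Motion along the room.** Put $I(r,r')=\int_r^{r'}e^\phi$. The standard one-dimensional formulas give
$$\mathbb P(\xi_\tau=\alpha')=I(\alpha,s_0)/I(\alpha,\alpha')$$
and the expected occupation density
$$G(s)=e^{-\phi(s)}\,\frac{I(\alpha,s_0\wedge s)}{I(\alpha,\alpha')}\,I(s_0\vee s,\alpha')\le\int_s^{\alpha'}e^{\phi(r)-\phi(s)}dr\le(\alpha'-\alpha)e^{\max b_a}.\tag{7}$$
Formula (7) holds for every start in $(\alpha,\alpha')$. So the mean exit time is bounded uniformly in the start and in $\beta$.

Because $\vartheta$ is strictly increasing on $[\alpha,0]$, we have $I(\alpha,-\delta l)/I(\alpha,\alpha')\to1$. Hence $\xi_\tau=\alpha'$ with probability $1-o(1)$. Moreover:

- On $[0,l]$, $\lambda G(s)=1/l+\lambda(l-s_0\vee s)+o(1)$.
- On $[l,(1+\omega)l]$, $\lambda G(s)\le1/l+o(1)$.
- Elsewhere, the integral in (7) tends to zero pointwise and boundedly.

Together these give
$$\|\lambda G-u_{[0,l]}\|\le\lambda\ell^2+\omega+o(1).\tag{8}$$
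In particular, $\lambda\mathbb E\tau\le2$ for large $\beta$.

**Step 4: Motion across the room.** Under reflection coupling [13], convexity of $g$ bounds the distance between two copies of $Y$, until they meet, by their initial distance plus $2\sqrt2$ times a Brownian motion. By the reflection principle, copies started at $y$ and $y'$ have laws at time $t$ within $|y-y'|/\sqrt t$ in norm.

The invariant density of $Y$ is proportional to $e^{-\beta g}$. By dominated convergence it tends to $u_C$ in $L^1((1+|y|)dy)$. Since $\operatorname{diam}Q_a^+\le2\ell$,
$$\|\mathrm{Law}(Y_t)-u_C\|\le2\sqrt\ell+o(1)\qquad\text{for all }t\ge\ell .$$
By independence, the expected occupation measure of $(\xi,Y)$ up to $\tau$ is
$$\int_0^\infty\mathbb P(\xi_t\in\cdot\,,\,t<\tau)\otimes\mathrm{Law}(Y_t)\,dt.$$
Splitting the integral at $t=\ell$ and using (8), we obtain
$$\Big\|\lambda\,\mathbb E\!\int_0^\tau\delta_{(\xi_t,Y_t)}dt-u_{Q_a}\Big\|\le\lambda\ell^2+\omega+2\lambda\ell+4\sqrt\ell+o(1)\le\tfrac34\eta+o(1).\tag{9}$$

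We next show that $Y$ stays near $C$. Let $z_t$ be the distance of its $i$th coordinate from $J_i$, and fix $r,T_0>0$. While $z_t>r$, the drift towards $J_i$ is at least $2\beta k_ir$. Considering the last time before $t$ at which $z\le r$, or time $0$ if there is none, gives
$$\sup_{t\le T_0}z_t\le\max(z_0,r)+\sup_{0\le t'\le t\le T_0}\Big(\sqrt2\,|W_t-W_{t'}|-2\beta k_ir(t-t')\Big).$$
The last supremum tends to zero almost surely, by uniform continuity of $W$.

Let $\tau'$ be the minimum of $\tau$ and the first time at which $g(Y)\ge c_m+c/4$. Since $r$ and $T_0$ are arbitrary and $\mathbb E\tau$ is bounded, $\mathbb P(\tau'<\tau)=o(1)$. The strong Markov property and (7) then give $\mathbb E(\tau-\tau')=o(1)$.

Up to $\tau'$ we have $X=(\xi,Y)\in Q_a^+$, because $c_m+c/4<\delta^2$. So (9) also holds for $X$ stopped at $\tau'$. With probability $1-o(1)$,
$$X_{\tau'}\in\Sigma_a:=\{\alpha'\}\times\{g\le c_m+c/4\}.$$

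**Step 5: The slide.** Follow $\dot x=-\nabla U(x)$ from a point of $\Sigma_a$, and view the trajectory in the model coordinates $\Psi^{-1}(x)$. Since $U$ decreases and $\theta$ oscillates by at most $c/4$, the trajectory always satisfies $\psi\le c_m+c/2<\delta^2$.

Any point with $s=3m+1+\delta$ and $\psi<\delta^2$ lies in some $\hat Q_{a'}^+$ with $a'\in S_m$. There $\Psi$ is diagonal and $\dot s>0$. So the trajectory never crosses this hyperplane backwards. Also $\psi(s,y)\ge\psi_{m+1}(y)$ for $s\le3m+3$. By continuity, the trajectory stays in the compact set
$$\hat K=[3m+1+\delta,\ 3m+3-\delta/2]\times\{y:\operatorname{dist}^2(y,C_{Fa})\le c_m+c/2\}$$
until it reaches the face $s=3m+3-\delta/2$.

By (6), $|\nabla U|$ is bounded away from zero on $\Psi(\hat K)$. Since $U$ decreases at rate $|\nabla U|^2$, that face is reached within a time $T_1$ that is uniform over $\Sigma_a$. The image of the face lies in the interior of $L_{Fa}$, and $\Psi(\hat K)$ is disjoint from every other $L_{a'}$.

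The process $X_{\tau'+t/\beta}$ has drift $-\nabla U-\beta^{-1}\nabla b$ and noise coefficient $\sqrt{2/\beta}$. By Grönwall's inequality, it follows the gradient trajectory up to its arrival within any fixed distance, with probability $1-o(1)$.

Let $\sigma_a$ be the minimum of $\tau'+T_1/\beta$ and the first entrance time into $L_{Fa}\cup Z$. Then $\tau'\le\sigma_a\le\zeta$, and $X_{\sigma_a}\in L_{Fa}$ with probability $1-o(1)$. The occupation time added after $\tau'$ is at most $T_1/\beta$. Thus (4) holds for large $\beta$, and one $\beta$ serves the finitely many $a$. ∎

### D.3 From Forests to Arbitrary Chains

**Theorem D.3 (Langevin Dynamics Realizes Finite Chains).** *Let $(u_i)$ be finitely many mutually singular densities, $K$ a stochastic matrix on their index set, and $\lambda,T,\varepsilon>0$. Some Langevin semigroup satisfies*
$$\Big\|u_iP_t-\sum_{i'}e^{\lambda t(K-I)}(i,i')\,u_{i'}\Big\|\le9\varepsilon\qquad\text{for all }i\text{ and all }t\le T.$$

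*Proof.* Choose $N\ge1$ with $(\lambda T+1)/(N+1)\le\varepsilon$. Let $S_m$ consist of the words $w=(i_0,\dots,i_{N-m})$ whose weight $K(w)=\prod_lK(i_{l-1},i_l)$ is positive. Let $F$ delete the first letter. The numbers
$$\mu_i(w)=\frac{1_{i_0=i}\,K(w)}{N+1}$$
form a probability vector on $S$. Split $u_i=\sum_w\mu_i(w)u_w$.

For $m+j\le N$, the map $F^j$ sends the restriction of $\mu_i$ to $S_m$ to the restriction of $\sum_{i'}K^j(i,i')\mu_{i'}$ to $S_{m+j}$. With $g_w$ as in (3), it follows that
$$\sum_w\mu_i(w)g_w(t)=\sum_{j\ge0}e^{-\lambda t}\frac{(\lambda t)^j}{j!}\sum_{i'}K^j(i,i')\sum_{j\le m<N}\ \sum_{w\in S_m}\mu_{i'}(w)u_w .$$
The right side is dominated by the target density and has mass at least $(N-\lambda t)/(N+1)\ge1-\varepsilon$. It is therefore within $\varepsilon$ of the target.

Choose $\eta<1$ so that the bound in Lemma D.1 is at most $\varepsilon$, and then choose $\ell$ as in Proposition D.2. By Lemma B.2, approximate each $u_w$ within $\varepsilon$ by $\frac1M\sum_ju_{Q_{w,j}}$, with disjoint boxes of diameter at most $\ell$. Apply Proposition D.2 and Lemma D.1 to $M$ disjoint copies of the forest. This gives $\|u_w\tilde P_t-g_w(t)\|\le3\varepsilon$.

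Hence $u_i\tilde P_t$ is within $4\varepsilon$ of the target. The nonnegative measure $u_iP_t-u_i\tilde P_t$ then has mass at most $4\varepsilon$, so $u_iP_t$ is within $8\varepsilon$ of the target.

Finally, mollify $V-|x|^2/2$. This changes the drift by a uniformly small amount. By Girsanov's theorem and Pinsker's inequality, a fine enough mollification changes the laws on $[0,T]$ by at most $\varepsilon$. ∎

**Proof of Theorem 3.1.** *Part 1.* If $J$ is Poisson with mean $t/h$, then
$$pe^{t(M_h-I)/h}=\mathbb E[pM_{hJ}].$$
Since $hJ$ has mean $t$ and variance $th$, this tends to $pM_t$ as $h\to0$, uniformly for $t\le T$. For fixed $h$, the Poisson series shows that
$$p\mathsf A_ne^{t(\mathsf A_nM_h\mathsf A_n-I)/h}\longrightarrow pe^{t(M_h-I)/h}$$
uniformly for $t\le T$. The left side is the evolution of a finite chain on the densities $u_{\Omega_i}$, so Theorem D.3 applies. This handles any finite set of densities. Contractivity and a diagonal argument over a countable dense set give the claim.

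*Part 2.* Since $\mathsf A_nK\mathsf A_n\to K$ strongly, it suffices to treat a stochastic matrix $K$ on finitely many mutually singular densities $u_i$. Split $u_i=\frac1M\sum_{c\in\mathbb Z/M}u_{i,c}$. Let the counter $c$ advance by one at rate $M$, and update $i$ by $K$ whenever $c$ arrives at zero.

The number $J$ of advances by time one is Poisson with mean $M$. From a uniform initial counter, exactly one update occurs, except with probability at most $\mathbb E|J-M|/M\le M^{-1/2}$. The final counter is uniform and independent of the randomness used in the updates. So the chain started from $u_i$ is within $2M^{-1/2}$ of $\sum_{i'}K(i,i')u_{i'}$ at time one. Take $M$ large and apply Theorem D.3. ∎

## Appendix E. Derivation of the Sharp Error Bounds

This appendix proves Theorem 2.4.

**Lower Bounds.** Let $P$ be a Markov semigroup and put $e=\mathrm{err}(P)$. Fix $1\le k<D$ and let $n=\lceil t_{k+1}/t_k\rceil$. Every $A\in\Pi_k$ satisfies $\mathrm{TV}(u_AP_{t_k},u_A)\le e$. Telescoping gives
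$$\mathrm{TV}(u_AP_{nt_k},u_A)\le ne.\tag{10}$$

Take distinct $A,A'\in\Pi_k$ with a common parent $B\in\Pi_{k+1}$. At time $t_{k+1}$, the evolutions of $u_A$ and $u_{A'}$ are both within TV-distance $e$ of $u_B$. By contractivity, they are within $2e$ of each other at time $nt_k$. Hence
$$1=\mathrm{TV}(u_A,u_{A'})\le(2n+2)e .$$
Since $n+1\le3t_{k+1}/t_k$, this gives $e\ge\rho/6$. If $t_k=k$, then $n=2$ and $e\ge1/6$.

On the geometric clock, $nt_k=t_{k+1}$ with $n=R$. For any $A\in\Pi_k$ with parent $B$, (10) gives
$$1-|A|/|B|=\mathrm{TV}(u_A,u_B)\le(R+1)e.$$

**Upper Bounds.** Put $\tau_1=t_1$, and let $\tau_{k+1}$ be the largest integer multiple of $\tau_k$ that does not exceed $t_{k+1}$. Then $t_k/2<\tau_k\le t_k$. For a large integer $M$, put $n_k=M\tau_k/\tau_1$, so that $n_k$ divides $n_{k+1}$.

For each leaf $A$, split $u_A=\frac1{n_D}\sum_{c\in\mathbb Z/n_D}u_{A,c}$. Define a chain on the pairs $(A,c)$ as follows. The counter advances by one at rate $M/\tau_1$. After each advance, let $j$ be the largest level for which $n_j$ divides the counter, with $j=0$ if there is none. Replace $A$ by the leaf $A'$ with probability $(u_AE_j)(A')$.

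Start at $A$ with a uniform counter $c$. Let $J$ be the number of advances by time $t_k$, and let $\kappa$ be the largest level used, with $\kappa=0$ if $J=0$. Since $E_iE_j=E_{\max(i,j)}$, the density of the chain at time $t_k$ is
$$\mathbb E\sum_{A'}(u_AE_\kappa)(A')\,u_{A',c+J}.$$
The same expression with $k$ in place of $\kappa$ equals $u_AE_k$, because $c+J$ is uniform. So the error is at most $\mathbb E\,\mathrm{TV}(u_AE_\kappa,u_AE_k)$.

For $1\le j\le D$ we have $\mathbb P(\kappa\ge j\mid J)=\min(1,J/n_j)$. The variable $J/n_j$ has mean $t_k/\tau_j$ and converges to it in probability as $M\to\infty$. Therefore
$$\mathbb P(\kappa<k)\to0,\qquad\mathbb P(\kappa\ge j)\le t_k/\tau_j .$$
For $k<D$, the error is at most
$$\mathbb P(\kappa\ne k)\le t_k/\tau_{k+1}+o(1)\le2\rho+o(1).$$
For $k=D$, it is $o(1)$.

On the geometric clock, $\tau_j=t_j$. For $\kappa\ge k$, the triangle inequality gives $\mathrm{TV}(u_AE_\kappa,u_AE_k)\le\gamma(\kappa-k)$. The error is then at most
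$$\gamma\sum_{j>k}R^{k-j}+o(1)\le\frac{\gamma}{R-1}+o(1).$$
Theorem D.3 transfers both bounds to Langevin semigroups, with an arbitrarily small additional error. ∎

## Appendix F. Derivations for a Fixed Data Density

We use the Blackwell–Sherman–Stein theorem [4, 19] in the following form. Let $\mu_1,\dots,\mu_D$ and $\nu_1,\dots,\nu_D$ be probability measures on $\mathbb R^d$. There is a Markov kernel $K$ with $\mu_kK=\nu_k$ for all $k$ if and only if
$$\int\phi(\nu_1,\dots,\nu_D)\le\int\phi(\mu_1,\dots,\mu_D)\quad\text{for every sublinear }\phi .$$
The integrals are computed from densities with respect to any dominating measure. They are continuous in total variation, because $\phi$ is Lipschitz.

### F.1 Proof of Theorem 4.1

**Necessity.** For any Markov semigroup, $P_1$ sends $q_0P_k$ to $q_0P_{k+1}$. So the measures $q_0P_k$ satisfy (2), with equality if $P_1$ is induced by a diffeomorphism. Both statements pass to limits in total variation.

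**Sufficiency for Diffusions.** By (2), there is a kernel $K$ with $q_kK=q_{k+1}$ for all $k<D$. Then $q_k\mathsf A_nK\mathsf A_n\to q_{k+1}$. Apply part 2 of Theorem 3.1 to the Markov operator $\mathsf A_nK\mathsf A_n$, and use
$$\|q_0P_k-q_k\|\le\sum_{j<k}\|q_jP_1-q_{j+1}\|.\tag{11}$$

**Sufficiency for Flows.** Put $q=\sum_{k<D}q_k$ and $q'=\sum_{k<D}q_{k+1}$. Consider the simplex-valued maps
$$\Lambda=(q_0,\dots,q_{D-1})/q,\qquad\Lambda'=(q_1,\dots,q_D)/q'.$$
Differences of finite maxima of linear functions are dense in the continuous functions on the simplex, by the lattice Stone–Weierstrass theorem. Equality in (2) therefore gives $\Lambda_\#q=\Lambda'_\#q'$.

By gluing, there is a measure with marginals $q$ and $q'$ that is concentrated on $\{\Lambda(x)=\Lambda'(x')\}$. Disintegrate it in both directions and multiply by the $k$th coordinate of $\Lambda$. We obtain kernels $K,K'$ with
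$$q_k(dx)K(x,dx')=q_{k+1}(dx')K'(x',dx)\qquad(0\le k<D).$$

Fix $\eta\in(0,1)$ and choose $n$ with $\|q_k\mathsf A_n-q_k\|\le\eta$ for all $k$. Put
$$c_k(i)=q_k(\Omega_i^*),\qquad K(i,j)=(u_{\Omega_i}K)(\Omega_j^*),\qquad K'(j,i)=(u_{\Omega_j}K')(\Omega_i^*).$$
The sum in (12) below is then at most $2\eta$. Perturb the two stochastic matrices slightly so that all their entries are positive and
$$\sum_{i,j}|c_k(i)K(i,j)-c_{k+1}(j)K'(j,i)|\le3\eta.\tag{12}$$

For a word $w=(w_0,\dots,w_N)$ and $0\le m\le N$, let
$$\mu_m(w)=\prod_{0\le l<m}K'(w_{l+1},w_l)\prod_{m\le l<N}K(w_l,w_{l+1}).$$
For fixed $m$ and $i$, these weights sum to one over the words with $w_m=i$. We may thus split each $u_{\Omega_i}$ into densities $u_{w,m}$ with $w_m=i$ and weights $\mu_m(w)/(N+1)$. Then
$$q_k\mathsf A_n=\frac1{N+1}\sum_{m,w}c_k(w_m)\mu_m(w)\,u_{w,m}.$$
For $m<N$, summing out all letters other than $w_m$ and $w_{m+1}$ shows that
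$$\sum_w|c_k(w_m)\mu_m(w)-c_{k+1}(w_{m+1})\mu_{m+1}(w)|$$
equals the left side of (12).

Proposition C.1 gives a flow that sends each $u_{w,m}$ with $m<N$ to within $\eta$ of $u_{w,m+1}$ in unit time. Accounting for the two end layers,
$$\|q_kP_1-q_{k+1}\|\le6\eta+2/(N+1).$$
Take $\eta$ small and $N$ large, and apply (11). ∎

### F.2 Proof of Corollary 4.2

Put $r_k=p_{k-1}/p_k$. By homogeneity, the two sides of (2) are
$$\int\phi\Big(1,\frac{p_2}{p_1},\dots,\frac{p_D}{p_1}\Big)p_1\qquad\text{and}\qquad\int\phi\Big(1,\frac{p_1}{p_0},\dots,\frac{p_{D-1}}{p_0}\Big)p_0 .$$
The first integrand is constant on the cells of $\Pi_1$, so its weight $p_1$ may be replaced by $p_0$. Finite maxima of affine functions determine a finitely supported law. Hence equality for all $\phi$ means that $(r_1,\dots,r_{D-1})$ and $(r_2,\dots,r_D)$ have the same law under $p_0$.

Suppose this holds. Then every $r_k$ takes the same values as $r_D$, which takes at most two. On each cell of $\Pi_k$, the function $r_k$ has volume average one. Since $p_0$ is nonconstant, the values must be two numbers $a>1>b>0$. Each cell therefore has a child on which $r_k=a$. Its volume fraction $\theta$ is determined by $\theta a+(1-\theta)b=1$, and its mass fraction is $\mu=\theta a$.

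Conversely, in such a cascade the $r_k$ are independent and identically distributed under $p_0$. ∎

### F.3 Proof of Proposition 4.3

On $\mathcal X=(0,1)^d$, let $p_2=1$. Let $p_1$ equal $3/2$ on the left half and $1/2$ on the right half. Let $p=p_0=rp_1$, where $r$ equals $6/5$ and $4/5$ on the two halves of the left half, and $1$ on the right half.

Fix an autonomous flow and a clock, and let $\varepsilon=\max_k\|p_0P_{t_k}-p_k\|$. Put $q_k=p_0P_{t_k}$ and $q^*=p_0P_{t_2-t_1}$. One diffeomorphism sends $(q_0,q_1)$ to $(q^*,q_2)$, and another sends $(q_0,q^*)$ to $(q_1,q_2)$. Diffeomorphisms preserve integrals of positively homogeneous functions of densities. With $\mathcal A=\{\frac12,\frac32\}$ and $\mathcal B=\{\frac45,1,\frac65\}$, it follows that
$$\int\min_{b\in\mathcal B}|q^*-bq_2|=\int\min_{b\in\mathcal B}|q_0-bq_1|=O(\varepsilon),$$
$$\int\min_{a\in\mathcal A}|q_0-aq^*|=\int\min_{a\in\mathcal A}|q_1-aq_2|=O(\varepsilon),$$
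with absolute implied constants.

Choose measurable minimizers $b(x)$ and $a(x)$ on the left sides. Then $\|q^*-bp_2\|=O(\varepsilon)$ and $\int_{\mathcal X}|p_1r-ab|=O(\varepsilon)$. The six products of an element of $\mathcal A$ with an element of $\mathcal B$ are distinct. So $b=r$ on $\mathcal X$ outside a set of volume $O(\varepsilon)$. Consequently
$$\|q^*-q_2\|=\int_{\mathcal X}|r-1|+O(\varepsilon)=\tfrac1{10}+O(\varepsilon),$$
$$\|q_0-q_1\|=\int_{\mathcal X}|r-1|\,p_1+O(\varepsilon)=\tfrac3{20}+O(\varepsilon).$$
The two left sides are equal, so $\varepsilon$ is bounded below by a positive absolute constant. ∎
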